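\documentclass[reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[top=3cm,bottom=3cm,left=2.5cm,right=2.5cm]{geometry}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vect}{vec}
\DeclareMathOperator{\vech}{vech}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Int}{Int}
\newcommand{\dd}{\mathrm d}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\X}{\mathbb X}
\newcommand{\Q}{\mathbb Q}
\newcommand{\I}{\mathbb I}
\newcommand{\Sig}{\mathbf\Sigma}
\newcommand{\toP}{\stackrel{P}{\longrightarrow}}
\newcommand{\tod}{\stackrel{d}{\longrightarrow}}

\title[A short proof for SEM for diffusion processes]{A short proof of the limit theorems of structural equation modeling for diffusion processes and its application to sparse estimation}
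\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
Kusano and Uchida established the asymptotic normality of the quasi-likelihood estimator in structural equation modeling (SEM) for diffusion processes, together with the chi-squared limit and the consistency of the goodness-of-fit test. We derive these results from two elementary lemmas and the central limit theorem for i.i.d.\ vectors. One argument covers fixed and growing time horizons. It requires neither ergodicity, nor differentiability of the drift, nor identifiability under the alternative. The theorems on sparse estimation follow as an application.
\end{abstract}
\maketitle

\section{Introduction}
The subject of this paper is the structural equation modeling (SEM) for diffusion processes of Kusano and Uchida \cite{KU}. In the true model, the observable process $\X_t=(\X_{1,t}^\top,\X_{2,t}^\top)^\top$ has dimension $p=p_1+p_2$ and is generated from latent processes by
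\begin{align}
\X_{1,t}=\mathbf\Lambda_{1}\xi_t+\delta_t,\qquad
\X_{2,t}=\mathbf\Lambda_{2}\eta_t+\varepsilon_t,\qquad
\eta_t=\mathbf B\eta_t+\mathbf\Gamma\xi_t+\zeta_t.\label{model}
\end{align}
The matrices are constant and $\mathbf\Psi=\I-\mathbf B$ is invertible, $\I$ being the identity. Each of $\xi,\delta,\varepsilon,\zeta$ is a diffusion with a constant diffusion coefficient and a deterministic initial value, and the four driving Wiener processes are independent. Thus $Y_t=(\xi_t^\top,\delta_t^\top,\varepsilon_t^\top,\zeta_t^\top)^\top$ satisfies
\begin{align}
\dd Y_t=b(Y_t)\dd t+\mathbf S\,\dd W_t,\qquad \X_t=\mathbf LY_t,\qquad
\mathbf L=\begin{pmatrix}
\mathbf\Lambda_1&\I&O&O\\
\mathbf\Lambda_2\mathbf\Psi^{-1}\mathbf\Gamma&O&\I&\mathbf\Lambda_2\mathbf\Psi^{-1}
\end{pmatrix},\label{stack}
\end{align}
where $W$ is a standard Wiener process and $\mathbf S\mathbf S^\top$ is block diagonal. Its blocks are written $\Sig_{\xi\xi}$, $\Sig_{\delta\delta}$, $\Sig_{\varepsilon\varepsilon}$, $\Sig_{\zeta\zeta}$, and the middle two are assumed positive definite. The true covariance structure is
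\begin{align}
\Sig_0=\mathbf L\Diag(\Sig_{\xi\xi},\Sig_{\delta\delta},\Sig_{\varepsilon\varepsilon},\Sig_{\zeta\zeta})\mathbf L^\top
\ \geq\ \Diag(\Sig_{\delta\delta},\Sig_{\varepsilon\varepsilon})>0.\label{Sigma}
\end{align}

A parametric model is given by matrices of the same kind, whose free entries form a vector $\theta$ in a compact set $\Theta\subset\mathbb R^q$. The formula in \eqref{Sigma} then defines a positive definite matrix $\Sig(\theta)$, which is a rational function of $\theta$ without poles in $\Theta$. The data are $\X_{t_0},\dots,\X_{t_n}$ with $t_i=ih_n$.

For independent observations, inference on covariance structures goes back to J\"oreskog \cite{Joreskog}, and its asymptotic theory to Browne \cite{Browne} and Shapiro \cite{Shapiro83,Shapiro85}. Kusano and Uchida carried it over to high-frequency data, first for factor analysis \cite{KUfactor} and then for \eqref{model}. The main result of \cite{KU} has four parts: the asymptotic normality of the realized covariance, that of the quasi-likelihood estimator, the chi-squared limit of the quasi-likelihood ratio, and the consistency of the test. It appears there as Theorems 1--4 for a fixed horizon and as Theorems 5--8 for ergodic processes. The proof expands the conditional moments of the increments up to order four, block by block. It then applies the limit theorem of Jacod \cite{Jacod} in the first case and a martingale central limit theorem in the second. The estimator and the test are treated through uniform convergence of the contrast and of its Hessian, and the power through convergence to a pseudo-true parameter. An extension to jumps is given in \cite{KUjump}. Moment estimates and a martingale central limit theorem remain the method in the recent paper \cite[Lemma 1]{KUcluster}. For a fixed horizon one could also quote the general theory of realized covariance (Jacod and Protter \cite{JP}) and then \cite{Shapiro83}, but this moves the work into those references.

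Our proof has two steps. Lemma \ref{wishart} shows that the realized covariance is close in $L^1$ to the sample covariance of $n$ independent normal vectors. Lemma \ref{projection} is deterministic and shows that minimizing the contrast is, to first order, an orthogonal projection. In the inner product of that projection, the fluctuation of the sample covariance is asymptotically standard normal. Its tangential component gives the law of the estimator, and its normal component gives that of the test statistic. No martingale limit theorem, moment expansion, Hessian or pseudo-true parameter occurs.

The devices are classical, and the contribution lies in combining them into a short complete proof under fewer assumptions. Freezing the drift on each sampling interval is standard; see \cite{JP}. Expanding an estimator as a deterministic function of a sufficient statistic is the method of Birch \cite{Birch} for multinomial models and of Shapiro \cite{Shapiro83} for covariance structures. The projection picture is that of Chernoff \cite{Chernoff}, and the local equivalence of the contrast with least squares is found in \cite{Browne,Shapiro85}. Avoiding second derivatives by linearizing only the residual is familiar from minimum distance estimation; see Newey and McFadden \cite{NM}. For sparse estimation in SEM (SSEM), we use the usual argument for the oracle property; see Fan and Li \cite{FanLi}, Zou \cite{Zou}, Wang and Leng \cite{WangLeng} and Suzuki and Yoshida \cite{SY}. A version of it also appears in \cite{KU}. None of these works is invoked in the proofs.

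Section 2 fixes notation and assumptions. Section 3 states the main result and Section 4 its application to SSEM. All proofs are in Section 5.

\section{Preliminaries}
We write $|v|$ for the Euclidean norm and $\|M\|$ for the Frobenius norm. Let $\mathcal S_p$ be the space of symmetric $p\times p$ matrices and $\bar p=p(p+1)/2$ its dimension. The duplication matrix $\mathbb D_p$ is determined by $\vect M=\mathbb D_p\vech M$ for $M\in\mathcal S_p$, and $\mathbb D_p^+$ is its Moore--Penrose inverse. Put
\begin{align*}
\mathbf W_0=2\mathbb D_p^+(\Sig_0\otimes\Sig_0)\mathbb D_p^{+\top}.
\end{align*}
For $\alpha\in(0,1)$, the upper $\alpha$ point of $\chi^2_r$ is $\chi^2_r(\alpha)$, with $\chi^2_0=0$. We take $q\leq\bar p$, so that the tests below are defined. Estimators are arbitrary measurable minimizers. All probabilistic limits are taken as $n\to\infty$ and $h_n\to0$, and the condition $nh_n^2\to0$ is stated where it is needed.

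Two assumptions are used for the main result.
\begin{enumerate}
\item[\textbf{[A]}] The drift $b$ is Lipschitz continuous, and $\sup_n\sup_{t\leq nh_n}\E|Y_t|^2<\infty$.
\item[\textbf{[E]}] The equation $\Sig(\theta)=\Sig_0$ has exactly one solution $\theta_0\in\Theta$. It lies in $\Int\Theta$, and the Jacobian $\Delta=\partial_\theta\vech\Sig(\theta_0)$ has rank $q$.
\end{enumerate}
Under \textbf{[E]}, we set $\mathbf A=\Delta^\top\mathbf W_0^{-1}\Delta$.

\begin{remark}
Assumption \textbf{[A]} follows from items (i) and (ii) of [A1], [B1], [C1] and [D1] in \cite{KU}, where the moment bounds are read, as in the proofs there, for the true processes. For a correctly specified model as in \cite{KU}, \textbf{[E]} follows from their [E1]. We do not use their smoothness conditions (iii), their ergodicity conditions [A2]--[D2], or the convexity of $\Theta$.
\end{remark}

\section{SEM for diffusion processes}
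The first statement concerns the realized covariance
\begin{align*}
\Q_n=\frac1{nh_n}\sum_{i=1}^n(\X_{t_i}-\X_{t_{i-1}})(\X_{t_i}-\X_{t_{i-1}})^\top.
\end{align*}

\begin{theorem}\label{thmQ}
Assume \textbf{[A]}. Then $\Q_n\toP\Sig_0$. If also $nh_n^2\to0$, then
\begin{align*}
\sqrt n(\vech\Q_n-\vech\Sig_0)\tod N_{\bar p}(0,\mathbf W_0).
\end{align*}
\end{theorem}

For positive definite matrices $Q$ and $\Sig$, let
\begin{align*}
F(Q,\Sig)=\log\det\Sig-\log\det Q+\tr(\Sig^{-1}Q)-p.
\end{align*}
The contrast of \cite{KU} is $\mathbb F_n(\theta)=F(\Q_n,\Sig(\theta))$ if $\Q_n>0$, and $\mathbb F_n(\theta)=|\vech(\Q_n-\Sig(\theta))|^2$ otherwise. Let $\hat\theta_n$ minimize it over $\Theta$. When $\Q_n>0$, this is the same as maximizing the Gaussian quasi-likelihood.

\begin{theorem}\label{thmtheta}
Assume \textbf{[A]} and \textbf{[E]}. Then $\hat\theta_n\toP\theta_0$. If also $nh_n^2\to0$, then
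\begin{align*}
\sqrt n(\hat\theta_n-\theta_0)\tod N_q(0,\mathbf A^{-1}).
\end{align*}
\end{theorem}

The hypothesis $H_0:\Sig_0\in\Sig(\Theta)$ is tested against $H_1:\Sig_0\notin\Sig(\Theta)$ with the quasi-likelihood ratio statistic $\mathbb T_n=n\mathbb F_n(\hat\theta_n)$. Observe that \textbf{[E]} includes $H_0$.

\begin{theorem}\label{thmT}
Assume \textbf{[A]}, \textbf{[E]} and $nh_n^2\to0$. Then $\mathbb T_n\tod\chi^2_{\bar p-q}$.
\end{theorem}

\begin{theorem}\label{thmpower}
Assume \textbf{[A]} and $H_1$. Then
\begin{align*}
n^{-1}\mathbb T_n\toP\min_{\theta\in\Theta}F(\Sig_0,\Sig(\theta))>0.
\end{align*}
In particular, $\PP(\mathbb T_n>\chi^2_{\bar p-q}(\alpha))\to1$.
\end{theorem}

\begin{remark}
If $T=nh_n$ is fixed, then $nh_n^2=T^2/n\to0$. Hence, for $k=1,\dots,4$, Theorem $k$ above contains both Theorem $k$ and Theorem $k+4$ of \cite{KU}. Theorems 4 and 8 there also assume [E2], which serves to make the minimizer of $F(\Sig_0,\Sig(\cdot))$ unique. Theorem \ref{thmpower} allows any set of minimizers.
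\end{remark}

\section{SSEM for diffusion processes}
Given positive numbers $\lambda_{1,n},\lambda_{2,n},\gamma,\tau$, let
\begin{align*}
\kappa_n^{(j)}=\begin{cases}
\lambda_{1,n}|\hat\theta_n^{(j)}|^{-\gamma},&|\hat\theta_n^{(j)}|\geq\tau,\\
\lambda_{2,n},&|\hat\theta_n^{(j)}|<\tau.
\end{cases}
\end{align*}
For a random symmetric matrix $G_n>0$, the penalized estimator $\tilde\theta_{G,n}$ minimizes
\begin{align}
(\theta-\hat\theta_n)^\top G_n(\theta-\hat\theta_n)+\sum_{j=1}^q\kappa_n^{(j)}|\theta^{(j)}|\label{pen}
\end{align}
over $\Theta$. Let $\tilde{\mathcal F}_{G,n}$ be the set of indices of its non-zero coordinates. Under \textbf{[E]}, order the coordinates so that the corresponding set for $\theta_0$ is $\mathcal F_1=\{1,\dots,q_0\}$. We write $v_{\mathcal F_1}$ for the first $q_0$ coordinates of a vector $v$, and $M^{11}$ for the upper left $q_0\times q_0$ block of a matrix $M$. The tuning condition is that of \cite{KU}.
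\begin{enumerate}
\item[\textbf{[F]}] $\sqrt n\lambda_{1,n}\to0$, $\sqrt n\lambda_{2,n}\to\infty$ and $\tau<\min_{j\leq q_0}|\theta_0^{(j)}|$.
\end{enumerate}

\begin{theorem}\label{thmoracle}
Assume \textbf{[A]}, \textbf{[E]}, \textbf{[F]}, $nh_n^2\to0$ and $G_n\toP G$ for a constant matrix $G>0$. Then $\PP(\tilde{\mathcal F}_{G,n}=\mathcal F_1)\to1$ and
\begin{align}
\sqrt n(\tilde\theta_{G,n}-\theta_0)_{\mathcal F_1}
=(G^{11})^{-1}\bigl(G\sqrt n(\hat\theta_n-\theta_0)\bigr)_{\mathcal F_1}+o_p(1).\label{oracle}
\end{align}
For $G=\mathbf A$, the limit law of \eqref{oracle} is $N_{q_0}(0,(\mathbf A^{11})^{-1})$.
\end{theorem}

Now take $G_n=\I$. Let $\check\theta_n$ minimize $\mathbb F_n$ over the points of $\Theta$ whose coordinates vanish outside $\tilde{\mathcal F}_{\I,n}$, and put $\check{\mathbb T}_n=n\mathbb F_n(\check\theta_n)$. The critical value is $c_n=\chi^2_{\bar p-|\tilde{\mathcal F}_{\I,n}|}(\alpha)$.

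\begin{theorem}\label{thmsparse}
(i) Assume \textbf{[A]}, \textbf{[E]}, \textbf{[F]} and $nh_n^2\to0$. Then
\begin{align*}
\sqrt n(\check\theta_n-\theta_0)_{\mathcal F_1}\tod N_{q_0}\bigl(0,(\mathbf A^{11})^{-1}\bigr),\qquad
\check{\mathbb T}_n\tod\chi^2_{\bar p-q_0},
\end{align*}
and $\PP(\check{\mathbb T}_n>c_n)-\PP(\check{\mathbb T}_n>\chi^2_{\bar p-q_0}(\alpha))\to0$.

(ii) Assume \textbf{[A]} and $H_1$. Then $\PP(\check{\mathbb T}_n>c_n)\to1$ for every choice of the tuning parameters.
\end{theorem}

\begin{remark}
Theorems \ref{thmoracle} and \ref{thmsparse} contain Lemmas 1--3, Proposition 1 and Theorems 9--12 of \cite{KU}; our $G_n$ and $\tau$ are their $\tilde G_n$ and $\delta$. They reach (ii) through their Lemma 4, on support recovery under $H_1$, at the cost of [E2] and a condition [F2] on the Hessian. We neither need nor reprove that lemma.
\end{remark}

\section{Proofs}
Write $h=h_n$, and suppose that $h\leq1$. Constants $C$ do not depend on $n$ or $i$. Set
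\begin{align*}
Z_i=h^{-1/2}\mathbf L\mathbf S(W_{t_i}-W_{t_{i-1}}),\qquad \Q_n^*=\frac1n\sum_{i=1}^nZ_iZ_i^\top.
\end{align*}
For every $n$, the vectors $Z_1,\dots,Z_n$ are independent with law $N_p(0,\Sig_0)$.

\begin{lemma}\label{wishart}
If \textbf{[A]} holds, then $\E\|\Q_n-\Q_n^*\|\leq C(h+\sqrt{h/n})$.
\end{lemma}
\begin{proof}
Let $\mu_t=\mathbf Lb(Y_t)$ and $a_i=h^{-1}\int_{t_{i-1}}^{t_i}\mu_t\,\dd t$. By \textbf{[A]}, $b(Y_t)$ is bounded in $L^2$. So \eqref{stack} gives $\E|Y_t-Y_{t_{i-1}}|^2\leq Ch$ on $[t_{i-1},t_i]$. As $b$ is Lipschitz, Jensen's inequality yields
\begin{align*}
\E|a_i|^2\leq C,\qquad \E|a_i-\mu_{t_{i-1}}|^2\leq Ch.
\end{align*}
Since $\X_{t_i}-\X_{t_{i-1}}=\sqrt hZ_i+ha_i$, we have
\begin{align*}
\Q_n-\Q_n^*=\frac hn\sum_{i=1}^na_ia_i^\top+\frac{\sqrt h}{n}(U+U^\top),\qquad
U=\sum_{i=1}^n\mu_{t_{i-1}}Z_i^\top+\sum_{i=1}^n(a_i-\mu_{t_{i-1}})Z_i^\top.
\end{align*}
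The term containing $a_ia_i^\top$ has $L^1$ norm at most $Ch$. Each $Z_i$ is centered and independent of the past up to time $t_{i-1}$. Hence the first sum in $U$ has orthogonal terms, and its $L^2$ norm is at most $C\sqrt n$. The second sum has $L^1$ norm at most $Cn\sqrt h$, by the Cauchy--Schwarz inequality. Adding the three bounds proves the lemma.
\end{proof}

Each $\Sig>0$ defines an inner product on $\mathcal S_p$,
\begin{align*}
\langle M,M'\rangle_{\Sig}=\tfrac12\tr(\Sig^{-1}M\Sig^{-1}M').
\end{align*}
We regard $\mathcal S_p$ as a Euclidean space with $\langle\cdot,\cdot\rangle_0=\langle\cdot,\cdot\rangle_{\Sig_0}$ and norm $\|\cdot\|_0$. Recall that the coordinates of a standard normal vector, in a basis with Gram matrix $K$, have law $N(0,K^{-1})$.

\begin{proof}[\textbf{Proof of Theorem \ref{thmQ}}]
Consistency follows from Lemma \ref{wishart} and the weak law of large numbers. Let $M\in\mathcal S_p$, and let $x_j$ be the eigenvalues of $\Sig_0^{-1/2}M\Sig_0^{-1/2}$. Then $\langle M,Z_1Z_1^\top\rangle_0=\frac12\sum_jx_jN_j^2$ with independent standard normal variables $N_j$. Its variance is $\frac12\sum_jx_j^2=\|M\|_0^2$, so $Z_1Z_1^\top$ has identity covariance in $\mathcal S_p$. If $nh^2\to0$, Lemma \ref{wishart} gives $\sqrt n(\Q_n-\Q_n^*)\toP0$. By the i.i.d.\ central limit theorem,
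\begin{align}
\Xi_n:=\sqrt n(\Q_n-\Sig_0)\tod\Xi,\qquad\text{where $\Xi$ is standard normal in $\mathcal S_p$.}\label{clt}
\end{align}
The coordinates $\vech$ have Gram matrix $K=\frac12\mathbb D_p^\top(\Sig_0^{-1}\otimes\Sig_0^{-1})\mathbb D_p$. The matrix $\mathbb D_p^{+\top}\mathbb D_p^\top=\mathbb D_p\mathbb D_p^+$ fixes vectorized symmetric matrices, among them the columns of $(\Sig_0^{-1}\otimes\Sig_0^{-1})\mathbb D_p$. Thus $\mathbf W_0K=\mathbb D_p^+\mathbb D_p=\I$, and $\vech\Xi$ has law $N_{\bar p}(0,\mathbf W_0)$.
\end{proof}

For $Q>0$, put $m(Q)=\min_{\theta\in\Theta}F(Q,\Sig(\theta))$. Under \textbf{[E]}, the derivative $J:\mathbb R^q\to\mathcal S_p$ of $\Sig(\cdot)$ at $\theta_0$ is injective. Let $\Pi$ be the orthogonal projection onto its range.

\begin{lemma}\label{projection}
(i) The function $m$ is continuous and non-negative, and vanishes exactly on $\Sig(\Theta)$.

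(ii) Assume \textbf{[E]}. Let $Q=\Sig_0+V$, and let $\theta$ be any point at which $m(Q)$ is attained. As $V\to0$, we have $\theta\to\theta_0$ and
\begin{align*}
J(\theta-\theta_0)=\Pi V+o(\|V\|_0),\qquad m(Q)=\|V-\Pi V\|_0^2+o(\|V\|_0^2).
\end{align*}
\end{lemma}
\begin{proof}
If $x_1,\dots,x_p>-1$ are the eigenvalues of $\Sig^{-1/2}(Q-\Sig)\Sig^{-1/2}$, then
\begin{align}
F(Q,\Sig)=\sum_{j=1}^p\{x_j-\log(1+x_j)\},\qquad
\langle Q-\Sig,Q-\Sig\rangle_{\Sig}=\frac12\sum_{j=1}^px_j^2.\label{eig}
\end{align}
So $F(Q,\Sig)\geq0$, with equality exactly when $Q=\Sig$. Since $F$ is continuous and $\Theta$ is compact, (i) follows.

For (ii), we argue along an arbitrary sequence $V\to0$ with arbitrary minimizers $\theta$. A limit point $\theta_*$ of the minimizers satisfies $F(\Sig_0,\Sig(\theta_*))=m(\Sig_0)=0$. Hence $\theta\to\theta_0$ by \textbf{[E]}. Put
\begin{align*}
u=\theta-\theta_0,\qquad R=Q-\Sig(\theta),\qquad r=\|Ju\|_0+\|R\|_0.
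\end{align*}
Because $\Sig(\theta)-\Sig_0=Ju+o(|u|)$ and $J$ is injective,
\begin{align}
V=Ju+R+o(r).\label{split}
\end{align}
Eventually $\theta$ is an interior point, and then, with $\partial_j=\partial/\partial\theta^{(j)}$,
\begin{align*}
0=\partial_jF(Q,\Sig(\theta))=-2\langle\partial_j\Sig(\theta),R\rangle_{\Sig(\theta)},\qquad j=1,\dots,q.
\end{align*}
The linear forms $\langle\partial_j\Sig(\theta),\cdot\rangle_{\Sig(\theta)}$ converge to $\langle\partial_j\Sig(\theta_0),\cdot\rangle_0$. So $\langle\partial_j\Sig(\theta_0),R\rangle_0=o(r)$ for all $j$, which says that $\Pi R=o(r)$. Projecting \eqref{split}, we obtain
\begin{align}
\Pi V=Ju+o(r),\qquad V-\Pi V=R+o(r).\label{two}
\end{align}
In particular $r\leq2\|V\|_0+o(r)$, so both remainders in \eqref{two} are $o(\|V\|_0)$. This proves the first expansion. Finally, $R\to0$ and $x-\log(1+x)\sim x^2/2$ as $x\to0$, so \eqref{eig} gives
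\begin{align*}
m(Q)=(1+o(1))\langle R,R\rangle_{\Sig(\theta)}=(1+o(1))\|R\|_0^2.
\end{align*}
Together with \eqref{two}, this proves the second expansion.
\end{proof}

\begin{proof}[\textbf{Proofs of Theorems \ref{thmtheta}--\ref{thmpower}}]
Since $\Q_n\toP\Sig_0>0$, we have $\Q_n>0$ with probability tending to one. On this event, $\hat\theta_n$ attains $m(\Q_n)$ and $\mathbb T_n=n\,m(\Q_n)$. Lemma \ref{projection}(i) now gives Theorem \ref{thmpower}. Under \textbf{[E]}, Lemma \ref{projection}(ii) gives $\hat\theta_n\toP\theta_0$. If also $nh^2\to0$, then $\Xi_n=O_p(1)$ by \eqref{clt}, and the same lemma with $V=\Xi_n/\sqrt n$ yields
\begin{align*}
J\sqrt n(\hat\theta_n-\theta_0)=\Pi\Xi_n+o_p(1)\tod\Pi\Xi,\qquad
\mathbb T_n=\|\Xi_n-\Pi\Xi_n\|_0^2+o_p(1)\tod\|\Xi-\Pi\Xi\|_0^2.
\end{align*}
The vector $\Pi\Xi$ is standard normal in the range of $J$. The basis $(\partial_j\Sig(\theta_0))_{j\leq q}$ of that range has Gram matrix $\Delta^\top\mathbf W_0^{-1}\Delta=\mathbf A$, which proves Theorem \ref{thmtheta}. The vector $\Xi-\Pi\Xi$ is standard normal in a space of dimension $\bar p-q$, which proves Theorem \ref{thmT}.
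\end{proof}

The main result is now proved, and it remains to treat SSEM.

\begin{proof}[\textbf{Proof of Theorem \ref{thmoracle}}]
Put $u=\sqrt n(\hat\theta_n-\theta_0)$, $v=\sqrt n(\tilde\theta_{G,n}-\theta_0)$ and $w_j=\sqrt n\kappa_n^{(j)}$. By Theorem \ref{thmtheta} and \textbf{[F]}, we have $u=O_p(1)$, $w_j\toP0$ for $j\leq q_0$, and $w_j\toP\infty$ for $j>q_0$. Comparing the values of \eqref{pen} at $\tilde\theta_{G,n}$ and at $\theta_0$ gives
\begin{align*}
v^\top G_nv\leq2u^\top G_nv+\sum_{j\leq q_0}w_j|v^{(j)}|\leq O_p(1)|v|,
\end{align*}
so $v=O_p(1)$. Therefore, with probability tending to one, $\tilde\theta_{G,n}$ lies in $\Int\Theta$ and its first $q_0$ coordinates are non-zero. At an interior minimizer, differentiating \eqref{pen} in each non-zero coordinate gives
\begin{align*}
2\bigl|(G_n(v-u))^{(j)}\bigr|=w_j,\qquad j\in\tilde{\mathcal F}_{G,n}.
\end{align*}
The left side is $O_p(1)$. For $j>q_0$, the probability of this equality thus tends to zero, whence $\PP(\tilde{\mathcal F}_{G,n}=\mathcal F_1)\to1$. For $j\leq q_0$, the equalities then read $G^{11}v_{\mathcal F_1}=(Gu)_{\mathcal F_1}+o_p(1)$, which is \eqref{oracle}. The last assertion follows because $(\mathbf Au)_{\mathcal F_1}\tod N_{q_0}(0,\mathbf A^{11})$ by Theorem \ref{thmtheta}.
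\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thmsparse}}]
(i) The submodel $\vartheta\mapsto\Sig(\vartheta,0)$ on the compact set $\{\vartheta\in\mathbb R^{q_0}:(\vartheta,0)\in\Theta\}$ satisfies \textbf{[E]}. Its Jacobian consists of the first $q_0$ columns of $\Delta$, so $\mathbf A^{11}$ takes the place of $\mathbf A$. By Theorem \ref{thmoracle}, the event $\{\tilde{\mathcal F}_{\I,n}=\mathcal F_1\}$ has probability tending to one. On it, $(\check\theta_n)_{\mathcal F_1}$ is a minimum contrast estimator of the submodel, $\check{\mathbb T}_n$ is its test statistic, and $c_n=\chi^2_{\bar p-q_0}(\alpha)$. Theorems \ref{thmtheta} and \ref{thmT} for the submodel give the assertions.

(ii) A minimum over a subset of $\Theta$ is at least the minimum over $\Theta$, so $\check{\mathbb T}_n\geq\mathbb T_n$. Moreover $c_n\leq\chi^2_{\bar p}(\alpha)$, while $\mathbb T_n\toP\infty$ by Theorem \ref{thmpower}.
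\end{proof}

\end{document}
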